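\documentclass[final,leqno]{siamltex}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\title{Feasible-Side Global Convergence to Local Minima in Experimental Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bunin, Fran\c cois, and Bonvin showed how to approach a Fritz John point of an unknown problem through experiments that are all feasible and all improving. We keep both properties and exclude saddle points, however degenerate. For $C^2$ problems in two or more variables, we give a deterministic method for which every isolated Fritz John limit satisfying the Mangasarian--Fromovitz condition is a strict local minimizer. For general limit sets we identify two obstructions, and show that no method guaranteeing feasibility and improvement can always overcome either.
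\end{abstract}

\section{The Experimental Optimization Problem}

We study problems of the form
\begin{equation}\label{eq:prob}
\begin{array}{rll}
\mathop{\rm minimize}\limits_{u} & \phi_p(u) & \\
{\rm subject\ to} & g_{p,j}(u)\le 0, & j=1,\dots,n_{g_p},\\
& g_j(u)\le 0, & j=1,\dots,n_g,\\
& u\in\I=\{u\in\R^n: u^L\preceq u\preceq u^U\}. &
\end{array}
\end{equation}
Functions with the subscript $p$ are \emph{experimental}: one learns about them at $u$ only by running an experiment there. The \emph{numerical} constraints $g_j$ are known explicitly. Since an experiment cannot be undone, a constraint violation or a rise in cost counts even when it occurs at a trial point.

We adopt the two assumptions of Bunin, Fran\c cois, and Bonvin \cite{BFB}:
\begin{itemize}
\item[] {\bf A1}: All functions in (\ref{eq:prob}) are $C^2$ on an open neighborhood of $\I$.
\item[] {\bf A2}: The initial point $u_0$ is feasible and satisfies the experimental constraints strictly.
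\end{itemize}
As in \cite{BFB}, an experiment returns values and gradients, and bounds are known on the first derivatives of the experimental constraints and the second derivatives of the cost.

The main theorem of \cite[Section 5.3]{BFB} concerns a project-and-filter scheme whose experiments are feasible and decrease in cost. It states that the Fritz John (FJ) error at the point where the scheme stops tends to zero with the projection parameters. Its authors point out that this allows the limit to be a saddle point or a maximum. The difficulty is real: near a saddle the steps that are certain to improve the cost become arbitrarily short, and the usual remedy, a perturbation, may raise the cost.

We show that the same assumptions, and the same information about the experimental functions, allow a stronger conclusion. Let $\Omega$ be the set of accumulation points of the experiments and $\phi^*$ the limiting cost. We construct a deterministic method with the following properties whenever $u_0$ is not already an FJ point (Theorem \ref{thm:main}).
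\begin{itemize}
\item Every experiment is feasible and has a strictly lower cost than its predecessor.
\item The FJ error tends to zero along the whole sequence, in a single run.
\item The set $\Omega$ is an \emph{entire connected component} of the set of feasible points of cost at most $\phi^*$, unless the Mangasarian--Fromovitz constraint qualification (MFCQ) fails somewhere on $\Omega$, or $\Omega$ contains a wall of critical points of the cost that locally separates the feasible region.
\item In particular, if $n\ge2$ and the experiments accumulate at an isolated FJ point where MFCQ holds, then they converge to it and it is a \emph{strict local minimizer}.
\end{itemize}
No strict-saddle, strict-complementarity, or analyticity assumption is involved. If bounds on the constraint Hessians are also known, gradients are needed only at $u_0$.

Neither exception can be removed by any method that guarantees feasibility and improvement. We also show that the stronger conclusion is incompatible with a convergence rate whose exponent is independent of $n$. Our result concerns what can be guaranteed: the method may use a very large number of experiments, and we claim no rate for it.

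Section \ref{sec:review} reviews earlier guarantees. Section \ref{sec:cond} states sufficient conditions on the experiments, Section \ref{sec:impl} shows how to enforce them, and Section \ref{sec:proof} proves convergence. Gradient measurements are removed in Section \ref{sec:values}, and Section \ref{sec:ex} gives an example and the two negative results.

\section{Existing Algorithms and Guarantees}\label{sec:review}

We group earlier methods according to whether their main concern is feasibility or the nature of the limit.

\subsection{Feasible-Side Algorithms}

Convex upper bounds on the problem functions give feasible descent in the moving-balls method \cite{AST}, in modifier adaptation \cite{MFB}, and in safe zeroth-order optimization \cite{GuoQ,GuoL}. Noisy measurements are treated by log barriers \cite{UAKK} and by primal-dual steps \cite{UL}, with sample complexity bounds. The recent derivative-free method of \cite{LMZ} keeps its accepted points feasible. For nonconvex problems, these results conclude with exact or approximate FJ or Karush--Kuhn--Tucker points. Safe Bayesian optimization \cite{Sui} seeks the best point of a safely reachable region, but its experiments do not decrease in cost.

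\subsection{Saddle-Avoiding Algorithms}

Gradient methods avoid strict saddles from almost every initial point \cite{Lee}, and second-order stationarity can be reached under constraints \cite{MOJ,NLR,HY,WZZ}. Higher derivatives give higher-order stationarity \cite{AG,CGT}. These guarantees rest on a Taylor expansion of fixed order and say nothing about a saddle that the expansion does not reveal.

The idea closest to ours is \emph{teleportation} \cite{ZDWY,ZGWY,MBG}, in which one moves within a level set to a point with a larger gradient. Skew-symmetric matrices are used in \cite{ZGWY} to describe such motion. The guarantees for descent with teleportation assume an oracle that maximizes the gradient norm over a level set, a sublevel set, or a symmetry orbit. Here the level set is unknown and has to be explored by feasible, strictly improving experiments. Our main task is to show that a finite exploration, whose extent is fixed from measured quantities, is enough to exclude saddles.

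We also use three classical ideas: the direction-finding problem of Topkis and Veinott \cite{TV}, the volume argument behind Poincar\'e recurrence, and the use of the optimization steps themselves for gradient estimation, known as dual control in this field \cite{BT}. The negative results use resisting oracles in the manner of \cite{NY}.

\section{Sufficient Conditions for Convergence to Local Minima}\label{sec:cond}

Write $\phi=\phi_p$, and list all constraints, including the $2n$ bounds, as $c_i\le0$, $i=1,\dots,m$. Let $\F$ be the feasible set and $\Sf$ the open set of points of $\I$ at which every $c_i$ is negative. MFCQ holds at $u\in\F$ if some $v$ satisfies $\nabla c_i(u)^\top v<0$ for all $i$ with $c_i(u)=0$. Norms are Euclidean or spectral, and $B(x,r)$ is an open ball.

We use known constants $\kappa,M>0$ with
\[
\|\nabla c_i\|\le\kappa,\qquad \|\nabla^2\phi\|\le M\qquad\text{on }\I .
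\]
For the experimental functions these follow from the componentwise bounds of \cite{BFB}; for the others no experiment is needed. The number $G=\|\nabla\phi(u_0)\|+M\operatorname{diam}\I$ bounds $\|\nabla\phi\|$ on $\I$. Define
\[
s(u)=\min\Big\{1,\ \min_i\frac{-c_i(u)}{\kappa}\Big\},\qquad W(u)=s(u)\nabla\phi(u)\qquad(u\in\Sf),
\]
and set both to zero outside $\Sf$. On all of $\R^n$, the function $s$ is $1$-Lipschitz, $\|W\|\le G$, and $W$ is Lipschitz with constant $L=G+M$.

\subsection{The Feasibility and Improvement Condition}

The first condition is a tightened form of the Lipschitz conditions of \cite{BFB}.

\begin{definition}[Admissible step]
A step $d\ne0$ from $u\in\Sf$ is admissible if
\begin{equation}\label{eq:adm}
\|d\|\le s(u)/2,\qquad \nabla\phi(u)^\top d+2M\|d\|^2\le0 .
\end{equation}
\end{definition}

\begin{itemize}
\item[] {\bf C1}: $u_1\in\Sf$, and $u_{k+1}-u_k$ is admissible for every $k\ge1$.
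\end{itemize}

\begin{lemma}[Consequences of admissibility]\label{lem:adm}
For an admissible step and $t\in[0,1]$,
\begin{equation}\label{eq:seg}
s(u+td)\ge\tfrac12 s(u),\qquad \nabla\phi(u+td)^\top d\le\tfrac12\nabla\phi(u)^\top d\le-M\|d\|^2 .
\end{equation}
Moreover, $\|\nabla\phi(u+d)-\nabla\phi(u)\|\le\frac12\|\nabla\phi(u)\|$, so $\nabla\phi(u+d)\neq0$. Under C1, the steps tend to zero, $\phi(u_k)$ decreases to a limit $\phi^*$, and $\Omega$ is a nonempty compact connected subset of $\F$ with empty interior, on which $\phi=\phi^*$.
\end{lemma}

\begin{proof}
The inequalities follow from the Lipschitz bounds and from $2M\|d\|\le\|\nabla\phi(u)\|$, which (\ref{eq:adm}) implies. By (\ref{eq:seg}), $\sum\|u_{k+1}-u_k\|^2<\infty$. A bounded sequence whose steps tend to zero has a connected accumulation set. Finally, $\phi(u_k)>\phi^*$ for $k\ge1$, so every point of $\Omega$ is a limit of points outside $\Omega$.
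\end{proof}

\subsection{The Sweeping Condition}

Consider the control system
\begin{equation}\label{eq:ctrl}
\dot y=A(t)W(y),\qquad A(t)^\top=-A(t),\qquad\|A(t)\|\le1,
\end{equation}
with $A$ measurable. Its solutions starting in $\Sf$ remain in $\Sf$ and keep the cost constant. The second condition asks that the experiments occasionally visit everything this system can reach, in a prescribed time, from a short descending segment.

\begin{definition}[Sweep]\label{def:sweep}
Let $x=u_k$ with $k\ge1$. Let a unit vector $e$ and a number $r>0$ satisfy
\begin{equation}\label{eq:r}
r\le\frac1k,\qquad 4r\le\min_{1\le l\le k}s(u_l),\qquad 4Mr\le\nabla\phi(x)^\top e .
\end{equation}
Put $T=r^{-4n-6}$, and let $\mathcal R$ be the set of endpoints $y(T)$ of solutions of (\ref{eq:ctrl}) with $y(0)\in[x,x-re]$. The experiments $u_k,\dots,u_{k'}$ form a sweep if every point of $\mathcal R$ is within distance $r$ of one of them and $\|u_{k'}-(x-re)\|\le r^4$.
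\end{definition}

\begin{itemize}
\item[] {\bf C2}: Sweeps start at infinitely many indices $k$.
\end{itemize}

We will use the following consequence of (\ref{eq:r}):
\begin{equation}\label{eq:ball}
s(u)\ge2r\quad\text{and}\quad\nabla\phi(u)^\top e\ge2Mr\qquad\text{whenever }\|u-x\|\le2r .
\end{equation}

\section{Implementation of the Conditions}\label{sec:impl}

\subsection{Descent Moves}

For $u\in\F$, let
\[
\psi_u(d)=\max\Big\{\nabla\phi(u)^\top d,\ \max_i\big[c_i(u)+\nabla c_i(u)^\top d\big]\Big\},\qquad
\chi(u)=-\min_{\|d\|\le1}\psi_u(d).
\]
This is the Topkis--Veinott measure \cite{TV}; see also \cite{LMZ}. By the minimax theorem,
\[
\chi(u)=\min_{\mu}\Big\{\Big\|\mu_0\nabla\phi(u)+\sum_{i=1}^m\mu_i\nabla c_i(u)\Big\|+\sum_{i=1}^m\mu_i|c_i(u)|\Big\},
\]
where $\mu$ ranges over the unit simplex. Thus $\chi$ is continuous and vanishes exactly at the FJ points. The FJ error $\mathcal E$ of \cite{BFB}, with multipliers normalized in the $1$-norm, minimizes the sum of the squares of the same terms. Hence $\mathcal E\le\chi^2$. Testing the direction $-\nabla\phi(u)$ with length $\kappa s(u)/(\kappa+G)$ gives
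\begin{equation}\label{eq:chilow}
\chi(u)\ge\frac{\kappa\,s(u)\|\nabla\phi(u)\|}{\kappa+G}.
\end{equation}

A \emph{descent move} from a point $u\in\Sf$ with $\nabla\phi(u)\ne0$ leads to $u^+=u+td$, where
\begin{equation}\label{eq:move}
\|d\|\le1,\qquad\psi_u(d)\le-\frac{\chi(u)}2,\qquad\frac{\bar t}2\le t\le\bar t:=\min\Big\{\frac{s(u)}2,\frac{\chi(u)}{4M}\Big\}.
\end{equation}
One may take a minimizer of $\psi_u$ on the unit ball and $t=\bar t$. The step $td$ is admissible, and (\ref{eq:seg}) gives
\begin{equation}\label{eq:drop}
\phi(u)-\phi(u^+)\ge\tfrac14t\chi(u)\ge\tfrac14\chi(u)\|u^+-u\| .
\end{equation}

\subsection{Carrying Out a Sweep}

A solution of (\ref{eq:ctrl}) can be retraced by reversing the control. We list finitely many such round trips and follow them with a slight downhill tilt.

At $x=u_k$, take $e=\nabla\phi(x)/\|\nabla\phi(x)\|$ and $r$ satisfying (\ref{eq:r}). The numbers $r,\Delta,h$ are all taken to be powers of $1/2$. Choose $\Delta\le r$ with
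\begin{equation}\label{eq:Delta}
\big(1+(L+1)GT\big)\,\Delta\exp(LT)\le r/2 .
\end{equation}
Let $\mathcal A$ be a finite $\Delta$-net of the set of skew-symmetric matrices of norm at most one, contained in that set. A \emph{word} is a sequence of $T/\Delta$ elements of $\mathcal A$, each applied in (\ref{eq:ctrl}) for time $\Delta$. Its \emph{inverse} applies their negatives in reverse order.

The \emph{ideal path} starts at $x$. At each point $x-j\Delta e$, $j=0,\dots,r/\Delta$, it runs every word followed by its inverse. It passes from one such point to the next with velocity $-e$, and ends at $x-re$. Its total duration $\Theta$ is known in advance. Choose $h\le\min\{\Delta,1/(8M),1/(6G)\}$ with
\begin{equation}\label{eq:h}
(LG+8MG+1)\,\Theta h\exp(L\Theta)\le r^4/2 .
\end{equation}
For each successive time interval of length $h$, take from the current experiment $u$ the step
\begin{equation}\label{eq:steps}
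d=h\,s(u)\,(A-8Mh\,{\rm Id})\nabla\phi(u)\qquad\text{or}\qquad d=-he,
\end{equation}
according to whether the ideal path uses the matrix $A$ or the velocity $-e$ on that interval.

\begin{lemma}[Validity of the sweep]\label{lem:sweep}
The steps (\ref{eq:steps}) are admissible and form a sweep.
\end{lemma}

\begin{proof}
For a step of the first kind write $p=\nabla\phi(u)\ne0$ and $s=s(u)\in(0,1]$. Since $p^\top Ap=0$ and $8Mh\le1$,
\begin{equation}\label{eq:tilt}
\|d\|^2\le2h^2s^2\|p\|^2,\qquad p^\top d=-8Mh^2s\|p\|^2 .
\end{equation}
These give $d\neq 0$ and (\ref{eq:adm}). By (\ref{eq:ball}) and $h\le r$, a step of the second kind is admissible whenever $\|u-x\|\le2r$.

Let $E_j$ be the distance from the ideal path after $j$ steps. The Euler truncation error is at most $LGh^2$ and the tilt has norm at most $8MGh^2$. Hence
\begin{equation}\label{eq:euler}
E_{j+1}\le(1+Lh)E_j+(LG+8MG)h^2,
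\end{equation}
and (\ref{eq:h}) gives $E_j\le r^4/2$ throughout. In particular, steps of the second kind are taken within $2r$ of $x$, and the last experiment is as required. Note that (\ref{eq:h}) leaves room for a further error of $h^2$ per step.

Now let $y$ be a solution as in Definition \ref{def:sweep}. Replace $y(0)$ by a nearest point $x-j\Delta e$. On each interval of length $\Delta$, replace $A(\cdot)$ by an element of $\mathcal A$ within $\Delta$ of its average. This gives a word. The distances $E'_j$ between the two solutions at the times $j\Delta$ satisfy
\[
E'_0\le\Delta,\qquad E'_{j+1}\le(1+L\Delta)E'_j+(L+1)G\Delta^2 .
\]
By (\ref{eq:Delta}), $y(T)$ is within $r/2$ of the endpoint of this word, and so within $r$ of an experiment.
\end{proof}

\subsection{The Descend-and-Sweep Scheme}

If $\chi(u_0)=0$, the scheme stays at $u_0$. Otherwise it proceeds as follows. Here $\hat\chi$ is any estimate of $\chi$ at the current point with error at most $\epsilon/2$; when gradients are measured, take $\hat\chi=\chi$.

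\medskip\noindent{\bf Initialization.} Let $d$ minimize $\psi_{u_0}$ on the unit ball. Set $u_1=u_0+td$, where $t>0$ is so small that $t\le\chi(u_0)/(2M)$, $\kappa t<-g_{p,j}(u_0)$ for all $j$, and $u_1$ satisfies the numerical and bound constraints strictly. Set $\epsilon=1$.
\begin{enumerate}
\item While $\hat\chi>\epsilon$, take a descent move.
\item Start a sweep. If $\hat\chi>3\epsilon$ after any of its steps, abandon it and go to Step 1 from the current point.
\item If the sweep ends without being abandoned, halve $\epsilon$ and go to Step 1.
\end{enumerate}

\medskip
A suitable initial $t$ exists because $\nabla c_i(u_0)^\top d<0$ for every active constraint, and it can be found without experiments. The initial step satisfies the second inequality of (\ref{eq:adm}) and stays in $\I$. Thus $u_1\in\Sf$, $\phi(u_1)<\phi(u_0)$, and $\nabla\phi(u_1)\ne0$. By induction, Lemmas \ref{lem:adm} and \ref{lem:sweep} show that the scheme is well defined and satisfies C1.

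\section{Proof of Feasible-Side Convergence to Local Minima}\label{sec:proof}

We first show that the scheme satisfies C2 and drives the FJ error to zero. We then bound the time needed to follow a contour across a surface, and use this bound to identify $\Omega$.

\subsection{Convergence of the Fritz John Error}

\begin{theorem}[Completion of sweeps and stationarity]\label{thm:fj}
If $\chi(u_0)>0$, the descend-and-sweep scheme satisfies C2, and $\chi(u_k)\to0$.
\end{theorem}

\begin{proof}
Descent moves are taken only where $\chi\ge\epsilon/2$. Suppose that Step 1 never ends. By (\ref{eq:drop}), the step sizes $t$ are summable, so the points converge to some $\bar u\in\F$. By (\ref{eq:move}), $s\to0$, and so $c_i(\bar u)=0$ for some $i$. All late moves then satisfy
\[
\nabla c_i(u)^\top d\le-\epsilon/4-c_i(u)\le-\epsilon/8 .
\]
Uniform continuity of $\nabla c_i$ gives $c_i(u^+)<c_i(u)<0$ for all late moves, contradicting $c_i\to0$. Hence Step 1 always ends, and it does so where $\chi\le3\epsilon/2$.

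For $a>0$ choose $\delta_a>0$ such that $\chi$ differs by less than $a$ at any two points of $\F$ closer than $\delta_a$. By (\ref{eq:drop}), we have the following fact.

\smallskip
$(*)$ \emph{A run of descent moves, all taken where $\chi\ge a/2$, over which $\chi$ changes by at least $a$, lowers the cost by at least $a\delta_a/8$.}
\smallskip

A sweep is abandoned only where $\chi>5\epsilon/2$, so $(*)$ applies with $a=\epsilon$ to the run that follows. The cost is bounded below, so only finitely many sweeps are abandoned for each value of $\epsilon$. This proves C2 and $\epsilon\to0$.

Finally, fix $a>0$. Once $7\epsilon/2<a$, every point with $\chi\ge a$ is followed by a descent move. Each later point with $\chi>2a$ therefore starts a run of descent moves that continues until $\chi<a$. If there were infinitely many such points, there would be infinitely many disjoint runs of this kind, which $(*)$ excludes.
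\end{proof}

\subsection{The Time Needed to Follow a Contour}

A single contour may pass arbitrarily close to critical points, so no bound is available on the time that (\ref{eq:ctrl}) needs to follow it. The next lemma shows that not all contours in a band of levels can be slow. It needs no lower bound on the gradient.

\begin{lemma}[Crossing a strip]\label{lem:cross}
Let $Q=[0,N]\times[0,1]$, with coordinates $(a,b)$. Let $\Phi:\R^2\to\R^n$ be smooth, with $s\circ\Phi\ge\sigma>0$ and $\|\Phi_a\|,\|\Phi_b\|\le\Lambda$ on $Q$, and put $f=\phi\circ\Phi$. Let $J\subset(0,N)$ be an open interval such that
\begin{enumerate}
\item[\rm(i)] $f_a(\cdot,0)<0$ on $J$, and $f(\cdot,0)$ falls by at least $\tau>0$ across $J$;
\item[\rm(ii)] no value of $f(\cdot,0)$ on $J$ is taken on $[0,N]\setminus J$.
\end{enumerate}
Then a solution of (\ref{eq:ctrl}) starting in $\Phi(J\times\{0\})$ reaches the image of the top, left, or right side of $Q$ in time at most $2N\Lambda^2/(\sigma\tau)$.
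\end{lemma}

\begin{proof}
By A1, the field $H=(f_b,-f_a)$ is $C^1$ near $Q$. It is divergence-free and its flow preserves $f$. It points strictly into $Q$ along $J\times\{0\}$. Let $z(t;a)$ be its trajectory from $(a,0)$, $a\in J$, and put $t^*=2N/\tau$.

Suppose that all these trajectories stay in the interior of $Q$ for $0<t<t^*$. The map $(a,t)\mapsto z(t;a)$ is then injective on $J\times(0,t^*)$. Indeed, different values of $a$ give different values of $f$, and $z(t_1;a)=z(t_2;a)$ with $t_1<t_2$ would imply that $z(t_2-t_1;a)$ is the boundary point $(a,0)$. By Liouville's formula, the Jacobian determinant has absolute value $|f_a(a,0)|$. The image thus has area at least $\tau t^*=2N$, whereas $Q$ has area $N$.

Hence some trajectory has a first return to $\partial Q$ before time $t^*$. By (i) and (ii), the only point of the bottom side with its value of $f$ is its starting point. It cannot arrive there from the interior, because $H$ points strictly inward. So it arrives at one of the other three sides.

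The curve $y=\Phi(z)$ satisfies
\[
\dot y=\Phi_af_b-\Phi_bf_a=X\nabla\phi(y),\qquad X=\Phi_a\Phi_b^\top-\Phi_b\Phi_a^\top .
\]
The matrix $X$ is skew-symmetric, with $\|X\|\le\|\Phi_a\|\|\Phi_b\|\le\Lambda^2$. Multiplying the velocity by $\sigma/\Lambda^2$ gives a solution of (\ref{eq:ctrl}) with control $A=\sigma X/(\Lambda^2s(y))$.
\end{proof}

To keep the strip away from the constraints we use a standard consequence of MFCQ.

\begin{lemma}[An inward field]\label{lem:in}
Suppose that MFCQ holds at every point of the compact set $\Omega\subset\F$. There are $\rho>0$, $\alpha\in(0,1]$, $\lambda_0\in(0,1/2]$, and a continuous field $v$ on $\N=\{u\in\F:\dist(u,\Omega)\le\rho\}$, with $\|v\|\le1$, such that
\begin{equation}\label{eq:in}
s(u+tw)\ge(1-t)s(u)+\alpha t
\end{equation}
whenever $u\in\N$, $\|w-v(u)\|\le\alpha$, and $0\le t\le\lambda_0$.
\end{lemma}

\begin{proof}
At each point of $\Omega$, a small multiple $v$ of an MFCQ direction satisfies $c_i+\nabla c_i^\top v<0$ for all $i$. These inequalities persist nearby and are preserved by convex combinations in $v$. A partition of unity and compactness give $\rho$, $\alpha$, and $v$ with $c_i+\nabla c_i^\top v\le-3\kappa\alpha$ on $\N$. For $\lambda_0$ small, uniform continuity of the gradients near $\I$ gives
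\[
c_i(u+tw)\le c_i(u)+t\nabla c_i(u)^\top v(u)+2\kappa\alpha t\le(1-t)c_i(u)-\kappa\alpha t .
\]
The bounds are among the $c_i$, so $u+tw\in\I$, and (\ref{eq:in}) follows.
\end{proof}

\subsection{The Set of Accumulation Points}

\begin{definition}[Wall]
A closed set $Z$ forms a wall if $B\setminus Z$ is disconnected for some open ball $B\subset\Sf$.
\end{definition}

If $Z\cap\Sf$ has zero $(n-1)$-dimensional Hausdorff measure, then $Z$ forms no wall: two points of $B\setminus Z$ have neighborhoods that miss $Z$, and almost every small translate of the segment between them misses $Z$ too. In particular, a single point forms no wall when $n\ge2$.

\begin{theorem}[The limit set is a sublevel component]\label{thm:comp}
Let a sequence of experiments satisfy C1 and C2. If MFCQ holds on $\Omega$ and $\Omega$ forms no wall, then $\Omega$ is a connected component of
\[
\F^*=\{u\in\F:\phi(u)\le\phi^*\}.
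\]
\end{theorem}

\begin{proof}
Let $K$ be the component of $\F^*$ containing $\Omega$, and suppose that $K\ne\Omega$. For each late sweep we construct a strip whose bottom side contains the swept segment and whose other three sides stay uniformly away from $\Omega$. Lemma \ref{lem:cross} will then force an experiment away from $\Omega$.

Take the objects of Lemma \ref{lem:in}, reducing $\rho$ so that some point of $K$ is at distance at least $\rho$ from $\Omega$. Fix $k_0\ge1$ such that $[u_l,u_{l+1}]\subset\N$ for all $l\ge k_0$. Put
\[
D_0=\min\{\rho/2,\dist(u_{k_0},\Omega)\}>0,\qquad\lambda=\min\{\lambda_0,D_0/4\},\qquad\delta=\alpha\lambda/6 .
\]
Below, $C$ denotes constants that do not depend on the sweep.

\smallskip\emph{Step 1: a finite family of paths avoiding $\Omega$.}
Let $P(u)=u+\lambda v(u)$. By (\ref{eq:in}), $B(P(u),6\delta)\subset\Sf$ for all $u\in\N$. Since $\Omega$ has empty interior, there is a finite set $V$, disjoint from $\Omega$, such that each point of $P(\N)$ is within $\delta$ of $V$ and each point of $V$ is within $\delta$ of $P(\N)$.

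Let $q,q'\in V$ with $\|q-q'\|\le3\delta$. The ball $B(q,4\delta)$ lies in $\Sf$, so $B(q,4\delta)\setminus\Omega$ is open and connected. Fix a smooth path in it from $q$ to $q'$, parametrized on $[0,1]$ and constant near both ends. These finitely many paths have bounded speed and stay at distance at least some $D_1>0$ from $\Omega$. Finally, fix $\ell>0$ such that $\|P(u)-P(u')\|\le\delta$ whenever $u,u'\in\N$ and $\|u-u'\|\le\ell$.

\smallskip\emph{Step 2: a low path leading away from $\Omega$.}
Consider a sweep $u_k,\dots,u_{k'}$ with data $x,e,r$. We take $k$ large, so that $r\le1/k$ is small and all later experiments are close to $\Omega$. Put $x'=x-re/2$ and $x''=x-re$. By (\ref{eq:ball}), the cost has negative slope along $[x,x'']$, and
\begin{equation}\label{eq:band}
\phi(x)-\phi(x')\ge Mr^2,\qquad\phi(x')-\phi(x'')\ge Mr^2 .
\end{equation}

The set $Y=K\cup\bigcup_{l\ge k'}[u_l,u_{l+1}]$ is feasible. It is connected, because the closure of the union of segments meets $K$. On $Y$ we have $\phi\le\phi(u_{k'})\le\phi(x'')+Gr^4$. By connectedness, there is a chain $z_0=u_{k'},z_1,\dots,z_\nu$ in $Y$ with $\|z_{j+1}-z_j\|\le r^4$ and $\dist(z_\nu,\Omega)\ge\rho/2$. Choose one with $\nu$ minimal. Then all its points are within $\rho/2+r^4$ of $\Omega$, and those with even indices are more than $r^4$ apart. Counting disjoint balls gives $\nu\le Cr^{-4n}$.

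Push the chain inward by setting $\tilde z_j=z_j+r^3v(z_j)$. Every point of $[\tilde z_j,\tilde z_{j+1}]$ has the form $z_j+r^3w$ with
\[
\|w-v(z_j)\|\le r+\|v(z_{j+1})-v(z_j)\|\le\alpha
\]
for small $r$. By (\ref{eq:in}), $s\ge\alpha r^3$ on these segments. On them, and on $[x'',z_0]$ and $[z_0,\tilde z_0]$, we have for small $r$
\begin{equation}\label{eq:low}
\phi\le\phi(x'')+3Gr^3<\phi(x').
\end{equation}

\smallskip\emph{Step 3: the bottom of the strip.}
Consider the polygonal path with vertices
\[
u_{k_0},\dots,u_k=x,\quad x',\quad x'',\quad z_0,\quad\tilde z_0,\dots,\tilde z_\nu .
\]
For large $k$ it lies in $\N$. By (\ref{eq:seg}), (\ref{eq:r}), (\ref{eq:ball}), and Step 2, $s\ge\alpha r^3$ along it. Before the edge $[x,x']$ the cost is at least $\phi(x)$, by (\ref{eq:seg}). After that edge it is at most $\phi(x')$, by (\ref{eq:ball}) and (\ref{eq:low}).

Subdivide each edge longer than $\ell$ into a bounded number of edges of length at most $\ell$. This leaves $[x,x']$ intact for small $r$, and the number of edges becomes
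\[
N\le C(k+\nu)\le Cr^{-4n}.
\]
Fix a smooth increasing bijection of $[0,1]$ whose derivative is positive on $(0,1)$ and all of whose derivatives vanish at the ends. Use it to traverse each edge in unit time. The result is a smooth curve $\gamma:[0,N]\to\N$ with speed at most $C$.

\smallskip\emph{Step 4: the strip.}
To each vertex $z$ assign a point of $V$ within $\delta$ of $P(z)$. The points assigned to consecutive vertices are at most $3\delta$ apart. Concatenating the corresponding paths of Step 1 gives a smooth curve $\beta$ on $[0,N]$ with speed at most $C$ and
\[
\|\beta(a)-P(\gamma(a))\|\le4\delta+\delta+\delta=\alpha\lambda .
\]
Extend both curves by constants and set $\Phi(a,b)=(1-b)\gamma(a)+b\beta(a)$. On $Q=[0,N]\times[0,1]$ we have $\Phi(a,b)=\gamma(a)+b\lambda w$ with $\|w-v(\gamma(a))\|\le\alpha$. Therefore (\ref{eq:in}) gives
\[
s\circ\Phi\ge\alpha r^3/2,\qquad\|\Phi(a,b)-\gamma(a)\|\le2\lambda\le D_0/2 ,
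\]
and $\|\Phi_a\|,\|\Phi_b\|\le C$. The image of the top side is at distance at least $D_1$ from $\Omega$. The images of the left and right sides lie within $D_0/2$ of $u_{k_0}$ and $\tilde z_\nu$, respectively, and so are at distance at least $D_0/2-r^3$ from $\Omega$.

\smallskip\emph{Step 5: the contradiction.}
Apply Lemma \ref{lem:cross} with $J$ the open parameter interval of the edge $[x,x']$, $\sigma=\alpha r^3/2$, and $\tau=Mr^2$. Its hypotheses hold by (\ref{eq:band}) and Steps 3 and 4. The resulting time is at most $Cr^{-4n-5}$, which is less than $T=r^{-4n-6}$ for small $r$. Continuing with $A=0$ until time $T$, we find a point of $\mathcal R$ in the image of one of the three sides. The sweep thus contains an experiment at distance at least $\min\{D_1,D_0/2\}-2r$ from $\Omega$. By C2 this happens at arbitrarily late indices, contradicting $\dist(u_l,\Omega)\to0$.
\end{proof}

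\subsection{Local Minimality of the Limit}

\begin{theorem}[Feasible-side convergence to local minima]\label{thm:main}
Let A1 and A2 hold, and suppose that $u_0$ is not an FJ point. The descend-and-sweep scheme has the following properties.
\begin{enumerate}
\item[\rm(a)] For all $k\ge0$, $u_{k+1}$ is strictly feasible and $\phi(u_{k+1})<\phi(u_k)$.
\item[\rm(b)] $\mathcal E(u_k)\to0$, and $\Omega$ is a compact connected set of FJ points of cost $\phi^*$.
\item[\rm(c)] If MFCQ holds on $\Omega$ and $\Omega$ forms no wall, then $\Omega$ is a connected component of $\F^*$. If, in addition, some neighborhood of $\Omega$ contains no FJ point of cost below $\phi^*$, then every point of $\Omega$ is a local minimizer of (\ref{eq:prob}).
\item[\rm(d)] If $n\ge2$ and $\Omega$ contains an isolated FJ point $u^*$ at which MFCQ holds, then $u_k\to u^*$ and $u^*$ is a strict local minimizer of (\ref{eq:prob}).
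\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) was shown in Section \ref{sec:impl}. Part (b) follows from Lemma \ref{lem:adm}, Theorem \ref{thm:fj}, and $\mathcal E\le\chi^2$. The first claim of (c) is Theorem \ref{thm:comp}.

For the second claim, recall that in a compact metric space every neighborhood of a connected component contains an open and closed set that contains the component. Let $U\supset\Omega$ be such a subset of $\F^*$, inside the given neighborhood. Feasible points sufficiently close to $U$ either belong to $U$ or have cost above $\phi^*$. A minimizer of $\phi$ on the compact set $U$ is therefore a local minimizer of (\ref{eq:prob}), and hence an FJ point. Its cost cannot be below $\phi^*$. Thus $\phi=\phi^*$ on $U$, and every point of $U$ is a local minimizer.

In (d), connectedness and (b) give $\Omega=\{u^*\}$. So the sequence converges and $\Omega$ forms no wall. Apply the preceding argument in a neighborhood containing no other FJ point. All points of $U$ are FJ points, so $U=\{u^*\}$, and every other nearby feasible point has cost above $\phi^*$.
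\end{proof}

By (b), $\nabla\phi=0$ on $\Omega\cap\Sf$, so any wall formed by $\Omega$ consists of critical points of the cost. This lets us state hypotheses on the problem alone.

\begin{corollary}[Two classes of problems]\label{cor:classes}
Under the assumptions of Theorem \ref{thm:main}, suppose that MFCQ holds at every FJ point.
\begin{enumerate}
\item[\rm(a)] If $n\ge2$ and there are finitely many FJ points, the experiments converge to a strict local minimizer.
\item[\rm(b)] If the problem functions are semialgebraic or real analytic, and $\{u\in\Sf:\nabla\phi(u)=0\}$ has zero $(n-1)$-dimensional Hausdorff measure, then every accumulation point is a local minimizer.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{thm:main}(d). In (b), $\Omega$ forms no wall. The FJ set is definable in the o-minimal structure $\R_{\rm an}$. By cell decomposition \cite{vdDM}, it is a finite union of connected $C^1$ manifolds, on each of which the set of active constraints is constant. By MFCQ, $\nabla\phi$ is a linear combination of the active gradients at each FJ point, so its derivative along each manifold vanishes. Hence $\phi$ takes finitely many values on the FJ set, and Theorem \ref{thm:main}(c) applies.
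\end{proof}

\section{An Implementation Without Gradient Measurements}\label{sec:values}

Ordinary finite-difference probes may raise the cost. We avoid this by taking all probes inside a cone of descent directions. Some initial knowledge is unavoidable: given only values at $u_0$, any first move raises some linear cost consistent with them.

\begin{theorem}[Convergence from function values]\label{thm:values}
Suppose that $M$ also bounds the Hessians of the experimental constraints and that the gradients are known at $u_0$. There is a method that measures only function values after $u_0$ and satisfies Theorem \ref{thm:main} and Corollary \ref{cor:classes}, with every evaluation counted as an experiment.
\end{theorem}

\begin{proof}
Suppose that at the current point $y\in\Sf$ we know $p\ne0$ with
\begin{equation}\label{eq:rough}
\|\nabla\phi(y)-p\|\le0.6\|p\| .
\end{equation}
Complete $w_1=-p/\|p\|$ to an orthonormal basis $w_1,b_2,\dots,b_n$, and put $w_j=(w_1+b_j)/\sqrt2$ for $j\ge2$. A \emph{reading} consists of the successive steps $\nu w_1,\dots,\nu w_n$, where
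\[
0<(n+2)\nu\le\min\{s(y)/2,\ 0.1\|p\|/M\}.
\]
Throughout the reading $\nabla\phi^\top w_j\le-0.1\|p\|+Mn\nu$, so the steps are admissible. For each experimental function, the $j$th difference quotient is within $Mn\nu$ of the derivative along $w_j$ at the final point $y'$. This determines the gradient at $y'$ to within $3Mn^{3/2}\nu$. For any prescribed $\eta>0$, we can therefore make both the displacement and the gradient errors at most $\eta$.

Before the reading we know that $\|\nabla\phi(y')\|\ge0.3\|p\|$ and $s(y')\ge s(y)/2$. By (\ref{eq:chilow}) we also know a positive lower bound on $\chi(y')$. We can thus always arrange
\[
\eta\le\min\{\|\nabla\phi(y')\|/21,\ \chi(y')/20,\ \epsilon/4\}.
\]
The new estimate $p$ then has error at most $\|p\|/20$. By Lemma \ref{lem:adm}, it satisfies (\ref{eq:rough}) after any one admissible step. Likewise, $\nabla\phi(u_0)$ satisfies (\ref{eq:rough}) at $u_1$. We run the scheme with a reading after each of its steps and make the tests at the ends of these readings. The estimate $\hat\chi$ computed from the estimated gradients has error at most $\eta$, which suffices even after $\epsilon$ is halved.

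\emph{Descent moves.} Let $\hat d$ minimize the estimated $\psi_u$ on the unit ball, so that $\psi_u(\hat d)\le-0.9\chi(u)$. Take $d=\frac34\hat d$ and $t=\frac34\min\{s(u)/2,\hat\chi/(4M)\}$. Then $\psi_u(d)\le-0.675\chi(u)$ by convexity, and (\ref{eq:move}) holds. Give the next reading a tolerance of at most $t\min\{1/4,\hat\chi/(10\max\{\kappa,G\})\}$. The total displacement of the step and the reading then also satisfies (\ref{eq:move}).

\emph{Sweeps.} Take $e=p/\|p\|$, and enforce the last inequality of (\ref{eq:r}) through $4Mr\le0.9\|p\|$. Once $h$ is chosen, make one extra reading. In it, and in all later readings of the sweep, require also $\eta\le h^2/4$ and $\eta\le Mh\|\nabla\phi(y')\|$. Use $p$ in place of $\nabla\phi(u)$ in (\ref{eq:steps}). Since $\|p\|\le2G$ and $\eta\le2Mh\|p\|$, the relations (\ref{eq:tilt}) give $\|d\|\le s/2$ and
\[
\nabla\phi(u)^\top d\le-(8-2\sqrt2)Mh^2s\|p\|^2\le-2M\|d\|^2 .
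\]
These steps thus remain admissible. The readings and gradient errors add at most $2\eta+\sqrt2h\eta\le h^2$ per step to the errors in (\ref{eq:euler}), which (\ref{eq:h}) allows. Hence Lemma \ref{lem:sweep} continues to hold.

All experiments now satisfy C1. The proof of Theorem \ref{thm:fj} applies unchanged to the points at which tests are made, and gives C2 and $\chi\to0$ at those points. Every experiment is within $2n+1$ steps of such a point, and the steps tend to zero. So $\chi\to0$ along all experiments. The proofs of Theorem \ref{thm:main} and Corollary \ref{cor:classes} use nothing else about the scheme.
\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section $\I=[-1,1]^n$ and $u=(\xi_1,\dots,\xi_n)$.

\subsection{A Saddle at Which All Derivatives Vanish}

Let $n=2$, with bound constraints only, and let
\[
\phi(u)=\xi_1\exp(-1/\|u\|^2),\qquad\phi(0)=0 .
\]
Since $\partial\phi/\partial\xi_1>0$ away from the origin, the FJ points are $(0,0)$, $(-1,0)$, and $(-1,\pm1)$. Only the last two are local minimizers. The origin passes the Taylor-based necessary conditions of every order.

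If the initial point and the targets of the project-and-filter scheme of \cite{BFB} lie on the axis $\xi_2=0$, then by symmetry so do all its experiments, for any projection parameters. That scheme then approaches no local minimizer. By Corollary \ref{cor:classes}(a), the descend-and-sweep scheme converges to $(-1,1)$ or $(-1,-1)$ from every initial point that is not an FJ point.

\subsection{Two Problems That No Reliable Method Solves}

Call a deterministic method \emph{reliable} if it chooses each experiment from past values and gradients, and produces only feasible experiments of nonincreasing cost on every problem satisfying A1 and A2 with the given $\kappa$ and $M$.

\begin{theorem}[Both exceptions are unavoidable]\label{thm:imp}
Let $\kappa=M=25$ and $u_0=(1/2,0,\dots,0)$. On each of the following problems, no accumulation point of any reliable method is a local minimizer:
\begin{enumerate}
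\item[\rm(a)] $n\ge1$ and $\phi=\xi_1^3$, with bound constraints only;
\item[\rm(b)] $n=2$ and $\phi=\xi_1$, with the experimental constraint $\xi_2^2-\xi_1^2\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both problems every local minimizer has $\xi_1=-1$. In (b), this is seen by moving toward the origin when $\xi_1>0$ and by decreasing $\xi_1$ when $-1<\xi_1\le0$. It therefore suffices to show that all experiments have $\xi_1>0$.

Suppose that $u$ is the first experiment with $\xi_1\le0$. All earlier ones have $\xi_1\ge a$ for some $a\in(0,1/2]$. Define $\omega(t)=6t^3/(t+a)$ for $t\ge0$ and $\omega(t)=0$ for $t<0$. This function is $C^2$, with $0\le\omega''\le12$, and $\omega(t)\ge3t^2$ for $t\ge a$. Add $\omega(a-\xi_1)$ to the cost in (a), or to the constraint in (b). The modified problem respects $\kappa$ and $M$ and gives the same data at all earlier experiments. The method thus again chooses $u$.

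At $u$ put $t=a-\xi_1\in[a,3/2]$. In (a), take $a$ to be the first coordinate of the preceding experiment, as monotonicity permits. The modified cost at $u$ exceeds the preceding cost by
\[
\omega(t)+(a-t)^3-a^3\ge3t^2-t^3+3at(t-a)>0 .
\]
In (b), the modified constraint at $u$ is at least $3t^2-\xi_1^2>0$. Either conclusion contradicts reliability.
\end{proof}

In (a), MFCQ holds everywhere but the critical points form a wall; the case $n=1$ also shows that Theorem \ref{thm:main}(d) needs $n\ge2$. In (b), the cost has no critical points, but MFCQ fails at the origin, which is an isolated FJ point.

\subsection{A Convex Problem on Which Convergence Must Be Slow}

The last result applies to all deterministic methods that experiment in $\I$, whether or not they are monotone.

\begin{theorem}[Fast methods can converge to saddles]\label{thm:slow}
Let $n\ge2$, $M=12n+1$, and $u_0\ne0$, with bound constraints only. Suppose that a deterministic method using values, gradients, and Hessians achieves $\phi(u_k)=O(k^{-q})$ on $\phi=\|u\|^4$ for some $q>4/(n-1)$. Then there is a $C^2$ cost with Hessian bounded by $M$ on which the method, started at $u_0$, converges to an isolated interior critical point that is not a local minimizer.
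\end{theorem}

\begin{proof}
Choose $\beta\in(0,1)$ with $\beta q(n-1)>4$, so that $\sum_k\|u_k\|^{\beta(n-1)}<\infty$. For a unit vector $\theta$, write $u=t\theta+y$ with $y\perp\theta$, and let
\[
H_\theta=\{u:t>0,\ \|y\|\le t^{1+\beta}\}.
\]
If $u\in H_\theta$, the angle between $u$ and $\theta$ is at most $\|u\|^\beta$. The set of such $\theta$ has measure $O(\|u\|^{\beta(n-1)})$. By the Borel--Cantelli lemma, some $H_\theta$ contains only finitely many experiments. For all small $t_0>0$, it contains none with $t\le t_0$.

Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define
\[
\Psi(u)=2t^4\,\zeta(t/t_0)\,\zeta\big(\|y\|^2/t^{2+2\beta}\big)\quad(t>0),\qquad\Psi(u)=0\quad(t\le0).
\]
For $t>0$, its derivatives of order $j\le2$ are $O(t^{4-j(1+\beta)})$, uniformly in $t_0\le1$. Thus $\Psi$ is $C^2$, and $\|\nabla^2\Psi\|\le1$ for small $t_0$. The cost $\tilde\phi=\|u\|^4-\Psi$ therefore respects $M$. It agrees with $\|u\|^4$ to second order at every experiment, so the method produces the same sequence, which tends to $0$.

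Near the origin, the $y$-component of $\nabla\tilde\phi$ is a positive multiple of $y$ when $y\ne0$. On the line $y=0$ we have $\tilde\phi=-t|t|^3$ for $|t|\le t_0/2$. Hence the origin is an isolated critical point and is not a local minimizer.
\end{proof}

For $n\ge6$, it follows that no such method with an $O(1/k)$ guarantee on the cost of its experiments for smooth convex problems can have property (d) of Theorem \ref{thm:main}.

\section{Concluding Remarks}

Requiring every experiment to be feasible and improving does not limit an algorithm to stationarity. Apart from walls of critical points and failures of MFCQ, the experiments can be made to accumulate on a whole component of a sublevel set, and hence at local minimizers under the conditions of Theorem \ref{thm:main}(c) or (d). Theorem \ref{thm:imp} shows that neither exception can be dropped.

Two limitations remain.
\begin{itemize}
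\item As in \cite{BFB}, the measurements are exact and the Lipschitz bounds are known. The steps of a sweep gain very little, so noise would require a separate analysis.
\item The sweep of Section \ref{sec:impl} is an exhaustive enumeration, and its length is triply exponential in a power of $1/r$. Theorem \ref{thm:slow} shows that some loss of speed with the dimension is necessary, but far less than this.
\end{itemize}
Since Theorem \ref{thm:comp} depends only on C1 and C2, any shorter way of performing a sweep would inherit the same guarantees.

\begin{thebibliography}{99}

\bibitem{AG} A. Anandkumar and R. Ge, \emph{Efficient approaches for escaping higher order saddle points in non-convex optimization}, in Proc. COLT, 2016, pp.~81--102.

\bibitem{AST} A. Auslender, R. Shefi, and M. Teboulle, \emph{A moving balls approximation method for a class of smooth constrained minimization problems}, SIAM J. Optim., 20 (2010).

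\bibitem{BT} M. Brdys and P. Tatjewski, \emph{Iterative Algorithms for Multilayer Optimizing Control}, Imperial College Press, 2005.

\bibitem{BFB} G. A. Bunin, G. Fran\c cois, and D. Bonvin, \emph{Feasible-side global convergence in experimental optimization}, arXiv:1406.4063, 2014.

\bibitem{CGT} C. Cartis, N. I. M. Gould, and Ph. L. Toint, \emph{Second-order optimality and beyond: Characterization and evaluation complexity in convexly constrained nonlinear optimization}, Found. Comput. Math., 18 (2018).

\bibitem{vdDM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996).

\bibitem{GuoQ} B. Guo, Y. Jiang, G. Ferrari-Trecate, and M. Kamgarpour, \emph{Safe zeroth-order optimization using quadratic local approximations}, arXiv:2303.16659, 2023.

\bibitem{GuoL} B. Guo, Y. Wang, Y. Jiang, M. Kamgarpour, and G. Ferrari-Trecate, \emph{Safe zeroth-order optimization using linear programs}, arXiv:2304.01797, 2023.

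\bibitem{HY} O. Hinder and Y. Ye, \emph{Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints}, Math. Oper. Res., 49 (2024).

\bibitem{LMZ} J. Larson, M. Menickelly, and L. Zebiane, \emph{A feasible direction method with active-set identification for derivative-free optimization}, arXiv:2610.17101, 2026.

\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{First-order methods almost always avoid saddle points}, arXiv:1710.07406, 2017.

\bibitem{MFB} A. G. Marchetti, T. Faulwasser, and D. Bonvin, \emph{A feasible-side globally convergent modifier-adaptation scheme}, J. Process Control, 54 (2017).

\bibitem{MBG} A. Mishkin, A. Bietti, and R. M. Gower, \emph{Level set teleportation: An optimization perspective}, arXiv:2403.03362, 2024.

\bibitem{MOJ} A. Mokhtari, A. Ozdaglar, and A. Jadbabaie, \emph{Escaping saddle points in constrained optimization}, arXiv:1809.02162, 2018.

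\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{NLR} M. Nouiehed, J. D. Lee, and M. Razaviyayn, \emph{Convergence to second-order stationarity for constrained non-convex optimization}, arXiv:1810.02024, 2018.

\bibitem{Sui} Y. Sui, A. Gotovos, J. Burdick, and A. Krause, \emph{Safe exploration for optimization with Gaussian processes}, in Proc. ICML, 2015, pp.~997--1005.

\bibitem{TV} D. M. Topkis and A. F. Veinott, Jr., \emph{On the convergence of some feasible direction algorithms for nonlinear programming}, SIAM J. Control, 5 (1967).

\bibitem{UAKK} I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, \emph{Log barriers for safe black-box optimization with application to safe reinforcement learning}, arXiv:2207.10415, 2022.

\bibitem{UL} I. Usmanova and K. Y. Levy, \emph{Safe primal-dual optimization with a single smooth constraint}, arXiv:2505.09349, 2025.

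\bibitem{WZZ} N. Wang, J. Zhang, and S. Zhang, \emph{Complexity analysis of convex majorization schemes for nonconvex constrained optimization}, arXiv:2506.08506, 2025.

\bibitem{ZDWY} B. Zhao, N. Dehmamy, R. Walters, and R. Yu, \emph{Symmetry teleportation for accelerated optimization}, arXiv:2205.10637, 2022.

\bibitem{ZGWY} B. Zhao, R. M. Gower, R. Walters, and R. Yu, \emph{Improving convergence and generalization using parameter symmetries}, arXiv:2305.13404, 2023.

\end{thebibliography}

\end{document}
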